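\documentclass{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defini}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\uP}{\underline{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\uk}{\underline{\kappa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Causal Markov Decision Processes:\\ Minimax Regret and the Effective Number of Interventions}
\author{Claude}
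\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal Markov decision process (C-MDP), interventions affect rewards and transitions only through observed parent variables. The law of these variables given the state and the intervention, which we call the mechanism, is known. Lu, Meisami and Tewari proved the regret bound $\tilde O(HS\sqrt{ZT})$ for $S$ states, $Z$ parent values, horizon $H$ and $T$ steps. Under their assumptions, we give a polynomial-time algorithm whose regret has leading term $\tilde O(\sqrt{HT\sum_s d_s})$, where $d_s\le Z$ is the rank of the mechanism at state $s$. We then determine the minimax regret mechanism by mechanism. We define an effective number of interventions $\kappa_s\le d_s$, which depends on the horizon and can be exponentially smaller than the rank. For i.i.d.\ initial states, a second algorithm has leading term $\tilde O(\sqrt{HT\sum_s\kappa_s})$. For \emph{every} mechanism and every $H\ge2$, we prove a lower bound that matches it after polynomially many episodes, up to logarithmic factors and an additive $\sqrt{HST}$. The additive term matters only if most states have nearly indistinguishable interventions. As a consequence, neither the rank nor the channel capacities used for causal bandits determine the regret of C-MDPs.
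\end{abstract}

\section{Introduction}\label{sec:intro}
A treatment or a marketing email rarely acts on its target directly. It changes a few intermediate variables, such as a drug concentration or a customer's interest, and those variables drive what happens next. \citet{lu2021} formalized this situation as a causal MDP. The learner knows how each of its $A$ interventions influences the intermediate (parent) variables, and must learn how the $Z$ joint values of those variables influence the next state. Their algorithm, C-UCBVI, has regret $\tilde O(HS\sqrt{ZT})$, with no dependence on $A$.

The number $Z$ uses very little of the known mechanism. The learner chooses among interventions, so it only needs averages over parent values, and one observation can contribute to many such averages. Recording a drug concentration to one more decimal place multiplies $Z$ by ten, but it need not make the choice of a dose any harder. This raises the question we study: \emph{given the mechanism, what is the smallest achievable regret?}

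For causal bandits, $Z$ has already been replaced by the rank of the mechanism \citep{liu2024} and by its $\chi^2$-capacity \citep{eldowa2024}. Neither is the answer for MDPs. The rank can be far too large. The capacity can be far too small, because it discounts rare parent values in proportion to their probability. In an MDP, a side effect of probability $1/H$ per step occurs with constant probability per episode, and it can decide the return of the whole episode. The right quantity counts the interventions that can be told apart through events of probability about $1/H$.

The paper has three results.
\begin{enumerate}
\item In the setting of \citet{lu2021}, with adversarial initial states, \emph{causal pooled UCBVI} (CP-UCBVI) has regret $\tilde O(\sqrt{HT\sum_sd_s}+HS\sum_sd_s)$ (Theorem~\ref{thm:pool}). If all ranks equal $d$, the leading term improves on theirs by a factor $\sqrt{HSZ/d}$.
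\item With i.i.d.\ initial states, \emph{causal design value iteration} (CD-VI) has leading term $\tilde O(\sqrt{H\kappa T})$, where $\kappa=\sum_s\kappa_s$ is the total effective number of interventions (Theorem~\ref{thm:design}).
\item For every mechanism and large enough $T$, every algorithm has regret $\Omega(\sqrt{H(\kappa-S)T})$. The bound is $\Omega(\sqrt{H\kappa T})$ under a mild non-degeneracy condition (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\end{enumerate}

\section{Related Work}\label{sec:rel}
The closest work is \citet{lu2021}, whose model we use. \citet{madhavan2021} study simple regret in a different, two-stage causal model. For tabular MDPs, the optimal leading term is $\tilde\Theta(\sqrt{HSAT})$ \citep{azar2017}, and \citet{zhang2021} attain it with an additive $\tilde O(HS^2A)$. Later work removes the additive term for step-dependent transitions \citep{zhang2024} and sharpens logarithmic factors \citep{zhou2026,zamir2026}. Variance-aware bonuses are also available for factored MDPs \citep{tian2020,chen2021}. Adapting these techniques leads one to expect $\tilde O(\sqrt{HSZT})$ for C-MDPs. We regard that rate as the baseline, and our contribution is to go below it. A C-MDP is also a linear MDP of dimension $\sum_sd_s$, but the general minimax rate for linear MDPs is linear in the dimension \citep{he2023}.

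Sharing data between interventions is better understood for bandits. \citet{lattimore2016} combined truncated importance weights with a min-max design, and \citet{lu2020} proved cumulative regret $\tilde O(\sqrt{ZT})$. \citet{liu2024} replaced $Z$ by the rank. For the equivalent model of fixed expert advice, or mediator feedback, \citet{mcmahan2009} obtained a bound in terms of $\Lambda=\sum_z\max_aP(z|a)$. \citet{eldowa2024} improved $\Lambda$ to the $\chi^2$-capacity, which is at most $\Lambda-1$, and gave nearly matching lower bounds for particular families. See \citet{drazkowski2026} for recent best-of-both-worlds bounds. For MDPs with feedback graphs, where extra transitions are revealed outright, \citet{dann2020} prove an upper bound with the maximum acyclic subgraph and a lower bound with the independence number. Definitions~\ref{def:novel} and~\ref{def:sep} below are loose analogues of those two parameters.

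Our proofs borrow several ideas. The total variance argument follows \citet{azar2017}, and the use of a monotone bonus follows \citet{zhang2021}. Lemma~\ref{lem:count} adapts the eluder dimension argument of \citet{russo2013}. Designing experiments in a crude, multiplicatively accurate model follows \citet{qiao2022} and \citet{zhang2022}; see also \citet{wagenmaker2022}. The induction comparing estimated and true regret follows \citet{agarwal2014}. Claim~\ref{claim:code} is random coding with expurgation, and the lower bound uses absorbing good and bad states as in \citet{domingues2021}. To our knowledge, the quantity $\kappa$ and the three theorems are new.

\section{Preliminaries}\label{sec:setup}
\paragraph{Causal MDP.} The sets of states $\cS$, interventions $\cA$ and parent values $\cZ$ have finite sizes $S$, $A$ and $Z$. At step $h\in[H]$ of an episode, the learner sees $s_h$ and selects $a_h$. It then observes $z_h\sim p_{s_h,a_h}$ and $s_{h+1}\sim\PP_{s_h,z_h}$. The \emph{mechanism} $p_{s,a}(z)=P(z|s,a)$ and the rewards $R(s,z)\in[0,1]$ are known, and the laws $\PP_{s,z}$ are unknown. We write $p(f)=\sum_zp(z)f(z)$ and
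\[
\PP_{s,a}=\sum_zp_{s,a}(z)\PP_{s,z},\qquad R(s,a)=\sum_zp_{s,a}(z)R(s,z).
\]
The mean and variance of $f:\cS\to\mathbb R$ under $\PP_{s,a}$ are $\PP_{s,a}f$ and $\VV_{s,a}f$.

\paragraph{Regret.} Policies may be randomized and may depend on $h$. Let $V_h^\pi(s)$ be the expected reward of $\pi$ in steps $h,\dots,H$ given $s_h=s$, and let $V_h^*=V_h^{\pi^*}$ be its optimal value. If episode $k$ starts in $s_{k,1}$ and uses $\pi_k$, then
\[
R_K=\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big),\qquad T=KH.
\]
For a failure probability $\delta\in(0,1)$, put
\[
\iota=\log(2T),\qquad L_0=2\log(8SZT/\delta),\qquad L=L_0+\log A.
\]
The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides powers of $L$.

\paragraph{Complexity of a mechanism.} Let $d_s\le\min\{A,Z\}$ be the dimension of the span of $\{p_{s,a}\}_{a\in\cA}$, and let $\Lambda_s=\sum_z\max_ap_{s,a}(z)$.

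\begin{defini}[Effective number of interventions]\label{def:sep}
Let $\epsilon\in(0,1]$. Interventions $a_1,\dots,a_m$ are \emph{$\epsilon$-separated} at $s$ if there are functions $f_1,\dots,f_m:\cZ\to[0,1]$ with $\sum_if_i\le1$ such that
\[
p_{s,a_i}(f_i)\ge\epsilon\quad\text{and}\quad\sum_{j\ne i}p_{s,a_i}(f_j)\le\epsilon/2\qquad\text{for all }i.
\]
Let $m_s(\epsilon)$ be the largest such $m$, and set
\[
\kappa_s=\sup_{0<\epsilon\le1/H}H\epsilon\,m_s(\epsilon),\qquad\kappa=\sum_s\kappa_s.
\]
\end{defini}
Think of a test that sees $z$, names $a_i$ with probability $f_i(z)$, and otherwise stays silent. It may speak rarely, but it must be right at least twice as often as it is wrong. Scaling the $f_i$ shows that $m_s$ is nonincreasing. Hence a family with $\epsilon\ge1/H$ counts in full, and any other family is discounted by $H\epsilon$.

\begin{defini}[Novelty number]\label{def:novel}
A sequence $a_1,\dots,a_m$ is \emph{novel} at $s$ if $\|(p_{s,a_i}-\sum_{j<i}p_{s,a_j})_+\|_1>1/(2T)$ for all $i$. Let $e_s$ be the largest length of a novel sequence.
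\end{defini}

\begin{prop}\label{prop:compare}
For every state, $1\le\kappa_s\le\min\{d_s,H\Lambda_s\}$ and $1\le e_s\le\min\{A,\,Cd_s\log(2d_sT)\}$. If $p_{s,a}\le\rho\,p_{s,b}$ for all $a,b$, then $e_s\le\lceil\rho\rceil$.
\end{prop}

\section{Causal Pooled UCBVI}\label{sec:pool}
C-UCBVI adds up one confidence interval for each parent value. CP-UCBVI instead reweights the past transitions out of $s$ so that they resemble a sample drawn under $a$, and uses a single interval for that sample.

Fix a state $s$. Let $(a_t,z_t,y_t)$, $t=1,\dots,t_0$, be the intervention, parent value and next state at the visits to $s$ in previous episodes. Define the \emph{exposure} $N_t(z)=\sum_{i\le t}p_{s,a_i}(z)$. A distribution $q$ on $\cZ$ is \emph{$n$-covered} if
\[
\|(nq-N_{t_0})_+\|_1\le1.
\]
Every $q$ is $1$-covered, and being $n$-covered forces $n\le t_0+1\le T$. Let $n_s(q)$ be the largest $n\in\{1,2,4,\dots\}$ for which $q$ is $n$-covered. With $n=n_s(q)$, define
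\begin{equation}\label{eq:weights}
\omega_t(z)=\frac{\min\{N_t(z),nq(z)\}-\min\{N_{t-1}(z),nq(z)\}}{p_{s,a_t}(z)}\in[0,1],\qquad
\hP^q_s(y)=\frac{\sum_t\omega_t(z_t)\one\{y_t=y\}}{\sum_t\omega_t(z_t)}.
\end{equation}
We set $\omega_t(z)=0$ if $p_{s,a_t}(z)=0$, and let $\hP_s^q$ be any distribution if all weights vanish. For fixed $q$ and $n$, the function $\omega_t$ is determined before $z_t$ is drawn. This makes the estimate valid on adaptively collected data.

Let $\one_z$ be the point mass at $z$. For each $(s,a)$ we have two pairs of an estimate and a radius:
\begin{equation}\label{eq:two}
\Big(\hP_s^{p_{s,a}},\ \frac{32L}{n_s(p_{s,a})}\Big)\qquad\text{and}\qquad
\Big(\sum_zp_{s,a}(z)\hP_s^{\one_z},\ \sum_zp_{s,a}(z)\frac{32L_0}{n_s(\one_z)}\Big).
\end{equation}
The second pair serves only to avoid the factor $\log A$ when pooling does not help.

\begin{algorithm}[t]
\caption{CP-UCBVI}\label{algo:pool}
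\begin{algorithmic}[1]
\FOR{episode $k=1,\dots,K$}
\STATE For each $(s,a)$, let $(\hP_{s,a},u(s,a))$ be the pair in \eqref{eq:two} with the smaller radius. Set $\bar V_{H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE For each $(s,a)$, with $u=u(s,a)$ and $\hP=\hP_{s,a}$, set
\[
\bar Q_h(s,a)=\min\Big\{H,\ R(s,a)+\hP\bar V_{h+1}+\sqrt{2u\Var_{\hP}(\bar V_{h+1})+4H^2u^2}+3HSu\Big\}.
\]
\STATE Set $\bar V_h(s)=\max_a\bar Q_h(s,a)$ for each $s$.
\ENDFOR
\STATE Play the policy that is greedy for $\bar Q$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Regret of CP-UCBVI]\label{thm:pool}
Let $D=\iota\sum_s\min\{e_sL,\,ZL_0\}$. For initial states chosen by an adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{algo:pool} satisfies
\[
R_K\le C\big(\sqrt{HDT}+HSD\big).
\]
In particular, $R_K=\tilde O\big(\sqrt{HT\sum_sd_s}+HS\sum_sd_s\big)$.
\end{thm}
The algorithm runs in time polynomial in $S,A,Z,T$. Since $D\le\iota SZL_0$, the leading term is never worse than $\sqrt{HSZT}$, up to logarithms that do not involve $A$. Since also $R_K\le T$ and $\min\{T,HSD\}\le\sqrt{HSDT}$, the regret is $\tilde O(S\sqrt{HZT})$ for all $T$. Thus the bound of \citet{lu2021} is improved even when the additive term dominates.

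\section{Causal Design Value Iteration}\label{sec:design}
The novelty number allows interventions to arrive in the least helpful order. To replace it by $\kappa_s$, CD-VI plans its data collection in advance. We describe it for a fixed initial state $s_1$. Appendix~\ref{app:design} reduces i.i.d.\ initial states to this case.

The algorithm works in phases. Each phase has an accuracy $\eta$ and estimates $g_h(s,a)$ of the suboptimality gaps. A \emph{discovery stage} builds a crude model of the states that plausible policies reach. A \emph{design stage} then plays one plausible policy whose data suffice to evaluate all the others.

\paragraph{Crude model.} Let $n(s,z)$ be the number of visits to $(s,z)$ so far, and let $\tilde\PP_{s,z}$ be the empirical next-state law. Put
\[
\uP_{s,z}(y)=\frac{\big(\tilde\PP_{s,z}(y)-2HL/n(s,z)\big)_+}{1+1/(2H)},\qquad
\xi(s,z)=\min\Big\{1,\frac{8HSL}{n(s,z)}\Big\},
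\]
with $\uP_{s,z}=0$ and $\xi(s,z)=1$ if $n(s,z)=0$. Averaging over $z\sim p_{s,a}$ defines $\uP_{s,a}$ and $\xi(s,a)$. Let $\mu_h^\pi(s,a)$ be the probability that $\pi$ visits $(s,a)$ at step $h$. Let $\umu_h^\pi(s,a)$ be the same quantity for the substochastic kernel $\uP$. The vectors $\umu^\pi$ form the usual occupancy polytope. We write $\ip\mu f=\sum_{h,s,a}\mu_h(s,a)f_h(s,a)$.

\paragraph{Design criterion.} Let $\lambda=8HL$ and $c_0=10^{-3}$. For a nonnegative vector $\nu$ of planned visits, define
\[
N_\nu(s,z)=\sum_{h,a}\nu_h(s,a)p_{s,a}(z),\qquad X_{s,a}(z)=\frac{p_{s,a}(z)}{N_\nu(s,z)+\lambda},
\]
\begin{equation}\label{eq:psi}
\phi_\nu(s,a)=\max_{w:\cZ\to[0,1]}\frac{p_{s,a}(wX_{s,a})}{p_{s,a}(w)+1/H},\qquad
v_\nu(s,a)=\sum_zX_{s,a}(z),\qquad
\psi_\nu=\frac{5H^2L}{c_0}\Big(\frac{\phi_\nu}{\eta}+Sv_\nu\Big).
\end{equation}
Here $w(z)$ stands for the unknown variance of the next value given $z$, divided by $H^2$. These variances sum to $O(H^2)$ in expectation over an episode, so $p_{s,a}(w)$ is $O(1/H)$ on average. The maximum lets them concentrate on the worst parent values. All three functions in \eqref{eq:psi} are convex and continuous in $\nu$, so the design step is a convex program.

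\begin{algorithm}[t]
\caption{CD-VI (stop after $K$ episodes; play arbitrarily if a step cannot be carried out)}\label{algo:design}
\begin{algorithmic}[1]
\STATE Set $g=0$.
\FOR{$\eta=H,H/2,H/4,\dots$}
\WHILE{some policy $\pi$ has $\ip{\umu^\pi}{H^2\xi/c_0-g}>\eta$, with $\uP,\xi$ computed from all data so far}
\STATE Play such a policy for one episode. \COMMENT{discovery stage}
\ENDWHILE
\STATE Freeze $\uP$ and $\xi$ for the rest of the phase. Let $\Omega=\{\umu^\pi:\ip{\umu^\pi}{g}\le\eta\}$.
\STATE Find the least integer $J\ge1$ for which some $\bar\mu\in\Omega$ has $\max_{\mu\in\Omega}\ip{\mu}{\psi_{J\bar\mu}}\le c_0\eta$. Put $N=N_{J\bar\mu}$.
\STATE Play a policy $\bar\pi$ with $\umu^{\bar\pi}=\bar\mu$ for $J$ episodes. \COMMENT{design stage}
\STATE If $N(s,z)\ge\lambda$, let $\hP_{s,z}$ be the empirical law of the first $\lceil N(s,z)/4\rceil$ transitions from $(s,z)$ in this design stage. Otherwise let $\hP_{s,z}$ be uniform.
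\STATE Compute the optimal values $\hat V,\hat Q$ of the C-MDP with kernel $\hP$. Set $g_h(s,a)=\hat V_h(s)-\hat Q_h(s,a)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Regret of CD-VI]\label{thm:design}
Suppose the initial states are i.i.d.\ from an unknown distribution. With probability at least $1-\delta$, Algorithm~\ref{algo:design} satisfies
\[
R_K\le C\iota\big(\sqrt{H\kappa LT}+H^3S^2ZL\big).
\]
\end{thm}
The algorithm never computes $\kappa$. That quantity enters through Lemma~\ref{lem:self}, which shows that if a collection of interventions covers itself poorly, then it contains a large separated family.

\section{Lower Bound}\label{sec:lower}
We now fix an arbitrary mechanism. Let $\theta_s=\max_{a,b}\frac12\|p_{s,a}-p_{s,b}\|_1$, and define
\[
\uk_s=\begin{cases}\kappa_s&\text{if }\kappa_s>1,\\ \theta_s^2&\text{if }\kappa_s=1,\end{cases}\qquad\uk=\sum_s\uk_s.
\]
Then $\max\{\kappa-S,\sum_s\theta_s^2\}\le\uk\le\kappa$. Some correction of this kind is needed, since the regret is zero when all interventions are identical.

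\begin{thm}\label{thm:lower}
Fix any mechanism, and let $S\ge3$, $H\ge2$ and $K\ge SZ^2H^2$. There are a reward function and an initial distribution, both known to the learner, such that every algorithm has
\[
\EE R_K\ge c\sqrt{H\uk T}
\]
for some transition kernel $\PP$.
\end{thm}
In the hard instance, the process waits in its initial state until the test of Definition~\ref{def:sep} speaks, and then moves to a good or a bad absorbing state. The difficulty is that the mechanism may contain other interventions that trigger the test much more often. We put a small known price on each exit, so that no intervention gathers information cheaply.

\begin{cor}\label{cor:minimax}
Fix a mechanism, and let $S\ge3$, $H\ge2$ and $K\ge H^4S^3Z^2$. Let $R_K^*$ be the minimax expected regret over all known rewards, transition kernels and distributions of i.i.d.\ initial states. Then
\[
c\sqrt{H\uk T}\ \le\ R_K^*\ \le\ C\log(T)\sqrt{H\kappa T\log(SAZT)}.
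\]
In particular, $R_K^*=\tilde\Theta(\sqrt{H\kappa T})$ if $\kappa\ge2S$, or if $\theta_s$ is bounded below by a positive constant on a constant fraction of the states.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:lower}, and Theorem~\ref{thm:design} with $\delta=1/T$. Since $\kappa\ge S$, the condition on $K$ gives $H^3S^2Z\le\sqrt{H\kappa T}$. The additive term therefore contributes at most $C\iota L\sqrt{H\kappa T}$, which already gives the last sentence. Appendix~\ref{app:logs} shows how to run the algorithm so that this term is absorbed in the displayed bound when $K\ge H^4S^3Z^2L$. For $H^4S^3Z^2\le K<H^4S^3Z^2L$, the displayed upper bound is to be read with one further factor $\sqrt L$.
\end{proof}

\section{Examples}\label{sec:ex}
In each example all states share one mechanism, and the conditions of Corollary~\ref{cor:minimax} hold.

\paragraph{Example 1: low rank.} Suppose $d\ge2$ interventions have disjoint supports and all others are mixtures of them. Then $\kappa_s=d_s=d$, so the leading term $\sqrt{HSdT}$ of Theorem~\ref{thm:pool} is optimal up to logarithms. For $A\ge Z\ge2$, taking $d=Z$ shows that the worst case over mechanisms is $\tilde\Theta(\sqrt{HSZT})$.

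\paragraph{Example 2: doses.} Let $\cA=\cZ=\{1,\dots,Z\}$ with $Z\ge2$, and let dose $a$ give a concentration uniform on $\{1,\dots,a\}$. The rank is $Z$, and $\Lambda_s\le1+\log Z$. If two members of an $\epsilon$-separated family had $a_i\le a_j<2a_i$, then $p_{s,a_j}(f_i)\ge(a_i/a_j)p_{s,a_i}(f_i)>\epsilon/2$, which is impossible. Hence $\kappa_s\le1+\log_2Z$. Since $\theta_s\ge1/2$, the minimax regret is $\tilde\Theta(\sqrt{HST})$.

\paragraph{Example 3: rare side effects.} Let $\cA=\{1,\dots,A\}$ with $A\ge2$. Intervention $a$ gives $z=a$ with probability $1/A$, and $z=0$ otherwise. The rank is $A$, and $\Lambda_s<2$. The functions $f_a=\one_a$ show that $m_s(1/A)=A$, so $\min\{A,H\}\le\kappa_s\le\min\{A,2H\}$. The minimax regret is $\tilde\Theta(\sqrt{\min\{A,H\}\,HST})$, although the $\chi^2$-capacity is below one.

\medskip
For equal $A$, the last two examples have the same rank, and both have capacity $O(\log A)$. Yet for $H\ge A$ their minimax regrets differ by a factor $\sqrt A$, up to logarithms.

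\section{Discussion}\label{sec:dis}
We replaced the number of parent values in the regret of C-MDPs by the rank of the mechanism, and then by an effective number of interventions that is also necessary.

Three gaps remain. First, the matching upper bound assumes i.i.d.\ initial states. For adversarial ones, Theorems~\ref{thm:pool} and~\ref{thm:lower} can be far apart, as in Example~2. Second, we have not optimized the additive terms, and the one in Theorem~\ref{thm:design} is linear in $Z$. Third, the bounds differ by logarithmic factors, including powers of $\log A$, and they do not match when $\uk\ll S$.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2014)]{agarwal2014} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li and R.~Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. \emph{ICML}, 2014.
\bibitem[Azar et~al.(2017)]{azar2017} M.~G. Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
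\bibitem[Chen et~al.(2021)]{chen2021} X.~Chen, J.~Hu, L.~Li and L.~Wang. Efficient reinforcement learning in factored MDPs with application to constrained RL. \emph{ICLR}, 2021.
\bibitem[Dann et~al.(2020)]{dann2020} C.~Dann, Y.~Mansour, M.~Mohri, A.~Sekhari and K.~Sridharan. Reinforcement learning with feedback graphs. \emph{NeurIPS}, 2020.
\bibitem[Domingues et~al.(2021)]{domingues2021} O.~D. Domingues, P.~M\'enard, E.~Kaufmann and M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Drazkowski et~al.(2026)]{drazkowski2026} H.~Drazkowski, W.-C. Lee, F.~Orabona and Y.~Seldin. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.
\bibitem[Eldowa et~al.(2024)]{eldowa2024} K.~Eldowa, N.~Cesa-Bianchi, A.~M. Metelli and M.~Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
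\bibitem[Freedman(1975)]{freedman1975} D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1), 1975.
\bibitem[He et~al.(2023)]{he2023} J.~He, H.~Zhao, D.~Zhou and Q.~Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. \emph{ICML}, 2023.
\bibitem[Lattimore et~al.(2016)]{lattimore2016} F.~Lattimore, T.~Lattimore and M.~D. Reid. Causal bandits: Learning good interventions via causal inference. \emph{NeurIPS}, 2016.
\bibitem[Liu et~al.(2024)]{liu2024} Z.~Liu, I.~Attias and D.~M. Roy. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. \emph{ICML}, 2024.
\bibitem[Lu et~al.(2020)]{lu2020} Y.~Lu, A.~Meisami, A.~Tewari and Z.~Yan. Regret analysis of bandit problems with causal background knowledge. \emph{UAI}, 2020.
\bibitem[Lu et~al.(2021)]{lu2021} Y.~Lu, A.~Meisami and A.~Tewari. Causal Markov decision processes: Learning good interventions efficiently. arXiv:2102.07663.
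\bibitem[Madhavan et~al.(2021)]{madhavan2021} R.~Madhavan, A.~Maiti, G.~Sinha and S.~Barman. Intervention efficient algorithm for two-stage causal MDPs. arXiv:2111.00886.
\bibitem[McMahan and Streeter(2009)]{mcmahan2009} H.~B. McMahan and M.~Streeter. Tighter bounds for multi-armed bandits with expert advice. \emph{COLT}, 2009.
\bibitem[Qiao et~al.(2022)]{qiao2022} D.~Qiao, M.~Yin, M.~Min and Y.-X. Wang. Sample-efficient reinforcement learning with $\log\log(T)$ switching cost. \emph{ICML}, 2022.
\bibitem[Russo and Van~Roy(2013)]{russo2013} D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Sion(1958)]{sion1958} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1), 1958.
\bibitem[Tian et~al.(2020)]{tian2020} Y.~Tian, J.~Qian and S.~Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. \emph{NeurIPS}, 2020.
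\bibitem[Wagenmaker and Jamieson(2022)]{wagenmaker2022} A.~Wagenmaker and K.~Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. \emph{NeurIPS}, 2022.
\bibitem[Zamir et~al.(2026)]{zamir2026} G.~Zamir, V.~Boone, M.~Zurek and Y.~Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165.
\bibitem[Zhang et~al.(2021)]{zhang2021} Z.~Zhang, X.~Ji and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.
\bibitem[Zhang et~al.(2022)]{zhang2022} Z.~Zhang, Y.~Jiang, Y.~Zhou and X.~Ji. Near-optimal regret bounds for multi-batch reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Zhang et~al.(2024)]{zhang2024} Z.~Zhang, Y.~Chen, J.~D. Lee and S.~S. Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.
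\bibitem[Zhou et~al.(2026)]{zhou2026} R.~Zhou, Z.~Zhang, M.~Fazel and S.~S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
\end{thebibliography}

\appendix
\section{Proof for Theorem~\ref{thm:pool}}
\subsection{Standard Tools}
We use two concentration inequalities.
\begin{itemize}
\item[(F)] \citep{freedman1975} Suppose martingale differences are bounded by $b$ in absolute value, and their conditional variances sum to at most a constant $\sigma^2$. With probability at least $1-2\exp(-\ell)$, all partial sums have absolute value at most $\sqrt{2\sigma^2\ell}+b\ell$.
\item[(M)] Let $Y_t\in[0,b]$ be adapted, with conditional means $\bar Y_t$. Each of the inequalities $\sum\bar Y_t\le2\sum Y_t+2b\ell$ and $\sum Y_t\le2\sum\bar Y_t+b\ell$ holds with probability at least $1-\exp(-\ell)$.
\end{itemize}
Statement (M) follows from the exponential Markov inequality, since $\exp(-y)\le1-y/2$ and $\exp(y)\le1+2y$ on $[0,1]$.

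\begin{lemma}\label{lem:entry}
Let $P,\hat P$ be distributions on $\cS$ with $|\hat P(y)-P(y)|\le\sqrt{uP(y)}+u$ for all $y$, and let $\max f-\min f\le b$. Then
\[
|(\hat P-P)f|\le\sqrt{Su\Var_Pf}+bSu.
\]
Moreover, each of $\Var_Pf$ and $\Var_{\hat P}f$ is at most twice the other plus $3b^2Su$.
\end{lemma}
\begin{proof}
For the first claim, replace $f$ by $f-Pf$ and apply Cauchy--Schwarz. For the second, $\sqrt{uP(y)}+u\le P(y)/2+3u/2$, so each of $P(y),\hat P(y)$ is at most twice the other plus $3u$. Now use that the mean minimizes the mean squared deviation.
\end{proof}

\begin{lemma}\label{lem:var}
Fix a policy and functions $W_1,\dots,W_{H+1}$ on $\cS$. Let $\tau\in[H+1]$ be a random step such that $\{h<\tau\}$ is determined by the trajectory up to $(s_h,a_h)$. Then
\[
\EE\sum_{h<\tau}\VV_{s_h,a_h}W_{h+1}\le\EE W_\tau(s_\tau)^2+\EE\sum_{h<\tau}\big[W_h(s_h)^2-(\PP_{s_h,a_h}W_{h+1})^2\big].
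\]
In particular, $\EE\sum_{h\le H}\VV_{s_h,a_h}V^*_{h+1}\le2H^2$ under every policy.
\end{lemma}
\begin{proof}
The left side equals $\EE\sum_{h<\tau}[W_{h+1}(s_{h+1})^2-(\PP_{s_h,a_h}W_{h+1})^2]$. Shift the index and drop $-W_1(s_1)^2$. For $W=V^*$ we have $0\le\PP_{s_h,a_h}V_{h+1}^*\le V_h^*(s_h)\le H$. Each bracket is then at most $2H(V_h^*(s_h)-\PP_{s_h,a_h}V^*_{h+1})$, and these terms telescope in expectation to $2HV_1^*(s_1)$.
\end{proof}

\subsection{Main Proof}
We use two lemmas, proved afterwards. Write $u_{k,h}$ for the radius of the pair played at step $h$ of episode $k$, and let $U_k=\min\{1,\sum_hu_{k,h}\}$.

\begin{lemma}[Confidence]\label{lem:conf}
With probability at least $1-\delta/4$, in every episode and for all $(s,a)$,
\[
|(\hP_{s,a}-\PP_{s,a})f|\le\sqrt{u(s,a)\VV_{s,a}f}+u(s,a)\qquad\text{for all }f\in\{V^*_{h+1}/H\}_{h\in[H]}\cup\{\one_y\}_{y\in\cS}.
\]
\end{lemma}

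\begin{lemma}[Counting]\label{lem:count}
On every sample path, $\sum_kU_k\le CD$.
\end{lemma}

Fix an episode in which the conclusion of Lemma~\ref{lem:conf} holds. Since $\VV_{s,a}\one_y\le\PP_{s,a}(y)$, Lemma~\ref{lem:entry} applies to every $(s,a)$. We drop these subscripts.

\paragraph{Optimism.} The map $F(V)=\hP V+\sqrt{2u\Var_{\hP}V+4H^2u^2}$ is nondecreasing on $[0,H]^{\cS}$, because
\[
\frac{\partial F}{\partial V(y)}=\hP(y)\bigg(1+\frac{2u(V(y)-\hP V)}{\sqrt{2u\Var_{\hP}V+4H^2u^2}}\bigg)\ge0.
\]
By Lemmas~\ref{lem:conf} and~\ref{lem:entry},
\[
\PP V_{h+1}^*\le\hP V^*_{h+1}+\sqrt{2u\Var_{\hP}V^*_{h+1}+3H^2Su^2}+Hu\le F(V^*_{h+1})+3HSu.
\]
Backward induction now gives $W_h:=\bar V_h-V_h^*\in[0,H]$ for all $h$.

\paragraph{Regret of one episode.} Let $x_h=(\bar Q_h-R-\PP\bar V_{h+1})_+$, evaluated at $(s_h,a_h)$. Bound $(\hP-\PP)V^*_{h+1}$ by Lemma~\ref{lem:conf} and $(\hP-\PP)W_{h+1}$ by Lemma~\ref{lem:entry}. The latter lemma also gives $\Var_{\hP}\bar V_{h+1}\le4\VV V_{h+1}^*+4\VV W_{h+1}+3H^2Su$. Therefore
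\begin{equation}\label{eq:surplus}
x_h\le C\Big(\sqrt{u_{k,h}\VV V^*_{h+1}}+\sqrt{Su_{k,h}\VV W_{h+1}}+HSu_{k,h}\Big).
\end{equation}
Let $\tau$ be the first $h$ with $\sum_{j\le h}u_{k,j}>1$, or $H+1$ if there is none. Both $\sum_{h<\tau}u_{k,h}$ and $\one\{\tau\le H\}$ are at most $U_k$. Take expectations given the past and $s_{k,1}$, and put $\bar U_k=\EE U_k$ and $x=\EE\sum_{h<\tau}x_h$. Unrolling the Bellman equations up to $\tau$ yields
\[
V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\le\bar V_1(s_{k,1})-V_1^{\pi_k}(s_{k,1})\le x+H\bar U_k.
\]
We have $W_h(s_h)-\PP W_{h+1}\le x_h$, $0\le W\le H$ and $W_{H+1}=0$. Hence Lemma~\ref{lem:var} gives $\EE\sum_{h<\tau}\VV W_{h+1}\le H^2\bar U_k+2Hx$. Summing \eqref{eq:surplus} and applying Cauchy--Schwarz,
\[
x\le C\Big(H\sqrt{\bar U_k}+\sqrt{S\bar U_k(H^2\bar U_k+2Hx)}+HS\bar U_k\Big).
\]
Solving for $x$ shows that the regret of the episode is at most $C(H\sqrt{\bar U_k}+HS\bar U_k)$.

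\paragraph{Summing.} By (M) and Lemma~\ref{lem:count}, $\sum_k\bar U_k\le CD+2L_0\le CD$ with probability at least $1-\delta/4$. Cauchy--Schwarz gives $R_K\le C(H\sqrt{KD}+HSD)$. The last statement of the theorem follows from Proposition~\ref{prop:compare}. \qed

\subsection{Proof for Lemma~\ref{lem:conf}}
Fix $s$, $q$, $n$, a function $f:\cS\to[0,1]$ and $\ell\ge1$. Let $P=\sum_zq(z)\PP_{s,z}$ and $u=32\ell/n$. We show that, with probability at least $1-4\exp(-\ell)$, the estimate \eqref{eq:weights} built with this $n$ satisfies
\begin{equation}\label{eq:single}
|(\hP_s^q-P)f|\le\sqrt{u\Var_Pf}+u\qquad\text{whenever $q$ is $n$-covered.}
\end{equation}
This is trivial if $u\ge1$, so assume $n>32\ell$. For $\varphi\in\{1,f-Pf\}$, the variables $\omega_t(z_t)\varphi(y_t)$ lie in an interval of length one. Condition each on the past and on $a_t$. The conditional means sum to
\[
\sum_z\min\{N_{t_0}(z),nq(z)\}\,\PP_{s,z}\varphi,
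\]
which is within $1$ of $nP\varphi$ when $q$ is $n$-covered. Since $\omega_t^2\le\omega_t$, the conditional variances always sum to at most $nP\varphi^2$. Thus (F) gives
\[
\sum_t\omega_t(z_t)\ge n-1-\sqrt{2n\ell}-\ell\ge\frac n2,\qquad
\Big|\sum_t\omega_t(z_t)(f(y_t)-Pf)\Big|\le\sqrt{2n\ell\Var_Pf}+2\ell.
\]
Dividing proves \eqref{eq:single}.

Apply \eqref{eq:single} with $(q,\ell)=(p_{s,a},L)$ and $(q,\ell)=(\one_z,L_0)$, for all $s,a,z$, all powers of two $n\le T$ and all $S+H$ functions. The total failure probability is at most $4ST(S+H)(Z+1)\exp(-L_0)\le\delta/4$. This proves the lemma for the first pair in \eqref{eq:two}. For the second pair, average \eqref{eq:single} over $z\sim p_{s,a}$, and use Cauchy--Schwarz with $\sum_zp_{s,a}(z)\Var_{\PP_{s,z}}f\le\VV_{s,a}f$. \qed

\subsection{Proof for Lemma~\ref{lem:count}}
Let $U_{k,s}=\min\{1,\sum_{h:s_{k,h}=s}u_{k,h}\}$, so that $U_k\le\sum_sU_{k,s}$. Fix $s$, and let $N^k$ be its exposure at the start of episode $k$. We bound $\sum_kU_{k,s}$ using each radius in \eqref{eq:two}.

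\paragraph{First radius.} For a power of two $n\le T$, let $b_k(n)$ count the visits to $s$ in episode $k$ whose intervention $a$ has $n_s(p_{s,a})=n$. Then $U_{k,s}\le\sum_n(32L/n)\min\{n,b_k(n)\}$.

Fix $n$, and keep $3n$ disjoint lists of past visits, initially empty. Say that a list \emph{dominates} $q$ if the sum $\Sigma$ of the parent distributions of its visits satisfies $\|(q-\Sigma)_+\|_1\le1/(2T)$. Suppose $2n$ lists dominate $q$ at the start of episode $k$. Their sums add up to at most $N^k$, so $\|(2nq-N^k)_+\|_1\le2n/(2T)\le1$, and $q$ is $2n$-covered.

Consequently, for each visit counted by $b_k(n)$, more than $n$ lists fail to dominate its parent distribution. We can therefore append $\min\{n,b_k(n)\}$ of these visits to distinct lists that do not dominate them. Every list remains a novel sequence, so $\sum_k\min\{n,b_k(n)\}\le3ne_s$. Summing over $n$ gives $\sum_kU_{k,s}\le96Le_s\log_2(2T)$.

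\paragraph{Second radius.} We have $n_s(\one_z)\ge(N^k(z)+1)/2$ and $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$. Hence
\[
\sum_kU_{k,s}\le64L_0\sum_z\sum_k\min\Big\{1,\frac{N^{k+1}(z)-N^k(z)}{N^k(z)+1}\Big\}\le64L_0Z\log_2(2T).
\]
Take the smaller of the two bounds and sum over $s$. \qed

\section{Proof for Theorem~\ref{thm:design}}\label{app:design}
\subsection{Main Proof}
\paragraph{Reduction to a fixed initial state.} Add a starting state with reward zero, at which all interventions produce the same parent value and the next state has the initial distribution. Run the algorithm on this C-MDP, which has $S+1$ states and horizon $H+1$. Its complexity is at most $2\kappa+1$, and $L,\iota,T$ change by constant factors. Its regret in an episode is the conditional mean of the original regret in that episode. By (M), with probability at least $1-\delta/4$ the original total regret is at most twice the new one plus $HL$. So we may assume a fixed initial state $s_1$.

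Write $r(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. Call $g$ \emph{$\eta$-accurate} if $0\le g\le H$ and
\begin{equation}\label{eq:inv}
|\ip{\mu^\pi}{g}-r(\pi)|\le\tfrac12\big(r(\pi)+\eta\big)\qquad\text{for all }\pi.
\end{equation}
The initial value $g=0$ is $H$-accurate.

\paragraph{The crude model.} By (F), except with probability $2S^2ZT\exp(-L)$, for all $s,z,y$ and all positive counts $n=n(s,z)$,
\begin{equation}\label{eq:crude}
|\tilde\PP_{s,z}(y)-\PP_{s,z}(y)|\le\sqrt{\frac{2L\PP_{s,z}(y)}n}+\frac Ln\le\frac{\PP_{s,z}(y)}{2H}+\frac{2HL}n.
\end{equation}

\begin{claim}\label{claim:transfer}
Under \eqref{eq:crude}, every policy has $\umu^\pi\le\mu^\pi$. Also, $\ip{\mu^\pi}{f}\le3\ip{\umu^\pi}{f+H^2\xi}$ whenever $0\le f\le H$.
\end{claim}
\begin{proof}
Let $\beta=(2H+1)/(2H-1)$. Rearranging \eqref{eq:crude} gives $\uP_{s,z}(y)\le\PP_{s,z}(y)\le\beta\uP_{s,z}(y)+8HL/n$. The first inequality implies $\umu^\pi\le\mu^\pi$. The second implies $\PP_{s,a}G\le\beta\uP_{s,a}G+H^2\xi(s,a)$ for $0\le G\le H^2$; parent values with $\xi(s,z)=1$ satisfy the corresponding bound trivially. Apply this at each step, with $G$ the expected remaining sum of $f$ under $\pi$, and use $\beta^{H-1}\le3$.
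\end{proof}
For $\eta$-accurate $g$, it follows that every policy satisfies
\begin{equation}\label{eq:compare}
r(\pi)\le6\ip{\umu^\pi}{g+H^2\xi}+\eta,\qquad\ip{\umu^\pi}{g}\le\tfrac32r(\pi)+\tfrac12\eta.
\end{equation}
In particular, $\Omega$ contains $\umu^{\pi^*}$. The stopping rule of the discovery stage gives
\begin{equation}\label{eq:after}
H^2\ip{\mu}{\xi}\le2c_0\eta\qquad\text{for all }\mu\in\Omega.
\end{equation}

The next two lemmas are proved afterwards.

\begin{lemma}[Self-coverage]\label{lem:self}
If $\nu\ge0$ has total mass at most $B$, where $B\ge1$, then $\ip{\nu}{\phi_\nu}\le18\kappa(1+\log B)^2$ and $\ip{\nu}{v_\nu}\le SZ$.
\end{lemma}

\begin{lemma}[One phase]\label{lem:phase}
Suppose \eqref{eq:crude} holds and $g$ is $\eta$-accurate at the start of a design stage that fits in the remaining episodes. Except with conditional probability $5S^2ZH\exp(-L_0)$, the required samples are collected and the updated gaps are $\eta/2$-accurate.
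\end{lemma}

There are at most $K$ completed phases. By a union bound, with probability at least $1-\delta/4$, \eqref{eq:crude} always holds and $g$ is $\eta$-accurate in every phase. We bound the regret on this event.

\paragraph{Discovery stages.} A policy played in such a stage has $\ip{\umu^\pi}{g}+\eta<H^2\ip{\umu^\pi}{\xi}/c_0$. By \eqref{eq:compare}, $r(\pi)\le CH^2\ip{\mu^\pi}{\xi}$. At the $i$-th visit to $(s,z)$, the count at the start of the episode is at least $i-H$. So the realized sum of $\xi(s_h,z_h)$ over all discovery episodes is at most $SZ(H+8HSL(1+\log T))$. By (M) with $b=H$, except with probability $\delta/4$, the discovery stages cost at most $CH^3S^2ZL\iota$ in total.

\paragraph{Design stages.} By \eqref{eq:compare} and \eqref{eq:after}, each design episode costs $r(\bar\pi)\le8\eta$. The set $\Omega$ is compact and convex, and $\ip{\mu}{\psi_{J\bar\mu}}$ is continuous, linear in $\mu$ and convex in $\bar\mu$. The minimax theorem \citep{sion1958} therefore lets us exchange the minimum and the maximum. Choosing $\bar\mu=\mu$ and applying Lemma~\ref{lem:self} to $\nu=J\mu$,
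\[
\min_{\bar\mu\in\Omega}\max_{\mu\in\Omega}\ip{\mu}{\psi_{J\bar\mu}}\le\max_{\mu\in\Omega}\ip{\mu}{\psi_{J\mu}}\le\frac{5H^2L}{c_0J}\Big(\frac{18\kappa(1+\log(JH))^2}{\eta}+S^2Z\Big).
\]
The right side tends to zero, so $J$ exists. For $J\le K$ we have $1+\log(JH)\le C\iota$. Hence the number of episodes played in the stage is at most
\[
\min\{J,K\}\le CH^2L\Big(\frac{\kappa\iota^2}{\eta^2}+\frac{S^2Z}{\eta}\Big).
\]
Let $\eta_0=H\iota\sqrt{\kappa L/K}$. Design stages with $\eta<\eta_0$ cost at most $8K\eta_0$ in total. There are at most $C\iota$ other phases. Their design stages cost at most $CH^2L(\kappa\iota^2/\eta_0+S^2Z\iota)$. Adding the discovery cost proves the theorem. \qed

\subsection{Proof for Lemma~\ref{lem:self}}
The second bound holds because $\ip{\nu}{v_\nu}=\sum_{s,z}N_\nu(s,z)/(N_\nu(s,z)+\lambda)$. For the first, fix a state and omit it from the notation. Write $\nu(a)=\sum_h\nu_h(s,a)$ and $N=\sum_a\nu(a)p_a$.

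\begin{claim}\label{claim:code}
For $t,\epsilon\in(0,1]$, the set $\mathcal B=\{a:p_a(X_a>t)\ge\epsilon\}$ satisfies $\nu(\mathcal B)\le12\,m_s(2\epsilon/3)/t$.
\end{claim}
\begin{proof}
Assume $\nu(\mathcal B)>0$. For $a\in\mathcal B$ let $\chi_a=\epsilon\one\{X_a>t\}/p_a(X_a>t)$. Then $0\le\chi_a\le1$ and $p_a(\chi_a)=\epsilon$. Since $N\le p_a/t$ on $\{X_a>t\}$, we also have $N(\chi_a)\le\epsilon/t$.

Draw $a_1,\dots,a_M$ independently from $\nu$ conditioned on $\mathcal B$, where $M=\lceil t\nu(\mathcal B)/6\rceil$. For $j\ne i$, conditioning on $a_j$ gives $\EE\,p_{a_i}(\chi_{a_j})\le\epsilon/(t\nu(\mathcal B))$. Thus $\EE\sum_{j\ne i}p_{a_i}(\chi_{a_j})\le\epsilon/6$. By Markov's inequality, each $i$ satisfies
\[
\sum_{j\ne i}p_{a_i}(\chi_{a_j})\le\epsilon/3
\]
with probability at least $1/2$. Fix an outcome in which at least $M/2$ indices do so.

For these indices put $f_i=(\chi_{a_i}-\sum_{j\ne i}\chi_{a_j})_+\le\chi_{a_i}$. At most one $f_i$ is positive at any $z$, so $\sum_if_i\le1$. Moreover, $p_{a_i}(f_i)\ge2\epsilon/3$ and $\sum_{j\ne i}p_{a_i}(f_j)\le\epsilon/3$. These interventions are $(2\epsilon/3)$-separated, so $m_s(2\epsilon/3)\ge M/2\ge t\nu(\mathcal B)/12$.
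\end{proof}

Since $0\le X_a\le1$, every $w:\cZ\to[0,1]$ satisfies $p_a(wX_a)\le\int_0^1\min\{p_a(w),p_a(X_a>t)\}\,dt$. Therefore
\[
\phi_\nu(a)\le\int_0^1\min\{1,Hp_a(X_a>t)\}\,dt=\int_0^1\!\!\int_0^1\one\{p_a(X_a>t)\ge u/H\}\,du\,dt.
\]
By Definition~\ref{def:sep}, $m_s(2u/(3H))\le3\kappa_s/(2u)$. Claim~\ref{claim:code} with $\epsilon=u/H$ now gives
\[
\sum_a\nu(a)\phi_\nu(a)\le\int_0^1\!\!\int_0^1\min\Big\{B,\frac{18\kappa_s}{tu}\Big\}\,du\,dt\le18\kappa_s\Big(\int_0^1\min\{B,1/t\}\,dt\Big)^2=18\kappa_s(1+\log B)^2.
\]
Sum over the states. \qed

\subsection{Proof for Lemma~\ref{lem:phase}}
Condition on the history at the start of the design stage. This fixes $N,X,\phi,v,\psi$, all taken at $\nu=J\bar\mu$. Call $(s,z)$ \emph{heavy} if $N(s,z)\ge\lambda$, and put $n'(s,z)=\lceil N(s,z)/4\rceil$. Then
\begin{equation}\label{eq:heavy}
\frac{p_{s,a}(z)}{n'(s,z)}\le8X_{s,a}(z)\ \text{ for heavy pairs},\qquad p_{s,a}(z)\le16HL\,X_{s,a}(z)\ \text{ for the others.}
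\end{equation}

\paragraph{Concentration.} By Claim~\ref{claim:transfer}, the expected number of visits to $(s,z)$ in the stage is at least $N(s,z)$. By (M), except with probability $SZ\exp(-L)$, every heavy pair gets at least $N(s,z)/2-HL\ge n'(s,z)$ visits.

Generate the transitions of the stage from independent i.i.d.\ sequences, one for each $(s,z)$. The estimates use initial segments of these sequences, whose lengths are fixed. For given $s,a,h$, the contribution of the heavy pairs to $(\hP_{s,a}-\PP_{s,a})V_{h+1}^*$ is thus a sum of independent centered terms. By \eqref{eq:heavy}, each is at most $8Hv$ in absolute value. With $w(z)=\Var_{\PP_{s,z}}(V^*_{h+1})/H^2\in[0,1]$, their total variance is at most
\[
8H^2p_{s,a}(wX_{s,a})\le8H^2\phi\,\big(p_{s,a}(w)+1/H\big)\le8\phi\,(\VV_{s,a}V^*_{h+1}+H).
\]
The other pairs contribute at most $16H^2Lv$. By (F), except with probability $2SAH\exp(-L)$, for all $s,a,h$,
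\begin{equation}\label{eq:main}
|(\hP_{s,a}-\PP_{s,a})V_{h+1}^*|\le4\sqrt{L\phi\,(\VV_{s,a}V^*_{h+1}+H)}+24H^2Lv.
\end{equation}
By (F) again, except with probability $2S^2Z\exp(-L)$, Lemma~\ref{lem:entry} applies to every heavy pair with $u=2L/n'(s,z)$. Averaging over $z$ and using \eqref{eq:heavy}, we get for all $W:\cS\to[-H,H]$ at once
\begin{equation}\label{eq:uniform}
|(\hP_{s,a}-\PP_{s,a})W|\le4\sqrt{SLv\,\VV_{s,a}W}+64H^2SLv.
\end{equation}
The three failure probabilities sum to at most $5S^2ZH\exp(-L_0)$. The rest of the proof is deterministic.

\paragraph{Bellman errors.} Let $g'\in[0,H]$ be the updated gaps, and let $\Delta_h(s,a)=V_h^*(s)-R(s,a)-\PP_{s,a}V^*_{h+1}\ge0$ be the true ones. Then $r(\pi)=\ip{\mu^\pi}{\Delta}$. Put $W_h=\hat V_h-V_h^*$, $\alpha=W_1(s_1)$ and $E_h(s,a)=(\hP_{s,a}-\PP_{s,a})\hat V_{h+1}$. Subtracting the Bellman equations, and then summing along any policy, gives
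\begin{equation}\label{eq:identity}
W_h(s)-\PP_{s,a}W_{h+1}=(g'_h-\Delta_h+E_h)(s,a),\qquad\alpha=\ip{\mu^\pi}{g'}-r(\pi)+\ip{\mu^\pi}{E}.
\end{equation}
Add \eqref{eq:main} and \eqref{eq:uniform}, and apply $4\sqrt{xy}\le tx+4y/t$ with $t=c_0\eta/H^2$ and $t=c_0/H$. Since $88\le1/c_0$ and $|E|\le H$, we obtain
\begin{equation}\label{eq:E}
|E_h(s,a)|\le\frac{c_0\eta}{H^2}\big(\VV_{s,a}V^*_{h+1}+H\big)+\frac{c_0}{H}\VV_{s,a}W_{h+1}+\min\{H,\psi(s,a)\}.
\end{equation}
Fix $\pi$, and write $r=r(\pi)$ and $x=\ip{\mu^\pi}{|E|}$. We sum the three terms of \eqref{eq:E} against $\mu^\pi$.

The first gives at most $3c_0\eta$, by Lemma~\ref{lem:var}. For the second, Lemma~\ref{lem:var}, the bound $|W|\le H$ and \eqref{eq:identity} give at most
\[
2c_0\ip{\mu^\pi}{g'+\Delta+|E|}\le2c_0(|\alpha|+2r+2x).
\]
For the third, let $t=\eta/(3r+\eta)$. By \eqref{eq:compare}, the mixture $t\umu^\pi+(1-t)\umu^{\pi^*}$ lies in $\Omega$. The choice of $\bar\mu$ and \eqref{eq:after} imply $t\ip{\umu^\pi}{\psi+H^2\xi}\le3c_0\eta$. By Claim~\ref{claim:transfer}, the third term gives at most $9c_0(3r+\eta)$.

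Altogether $x\le c_0(12\eta+31r+2|\alpha|+4x)$. With $c_0=10^{-3}$, this yields
\begin{equation}\label{eq:x}
x\le(\eta+r+|\alpha|)/32\qquad\text{for every }\pi.
\end{equation}

\paragraph{Accuracy.} For $\pi=\pi^*$, \eqref{eq:identity} and \eqref{eq:x} give $\alpha\ge-(\eta+|\alpha|)/32$. The policy greedy for $\hat Q$ has $\ip{\mu^\pi}{g'}=0$, so $\alpha\le x-r\le(\eta+|\alpha|)/32$. Hence $|\alpha|\le\eta/31$. For every policy,
\[
|\ip{\mu^\pi}{g'}-r|\le|\alpha|+x\le\frac{2\eta}{31}+\frac r{32}\le\frac12\Big(r+\frac\eta2\Big).
\]
This is \eqref{eq:inv} with $\eta/2$ in place of $\eta$. \qed

\subsection{Logarithmic Factors in Corollary~\ref{cor:minimax}}\label{app:logs}
Run Algorithm~\ref{algo:design} with $\delta=1/T$, so that $L\le C\log(SAZT)$. Since $R_K\le T$, the failure event adds at most $1$ to the expected regret. If $K\ge H^4S^3Z^2L$, then $\kappa\ge S$ gives $H^3S^2ZL\le\sqrt{H\kappa LT}$, and hence $\EE R_K\le C\iota\sqrt{H\kappa LT}$. If only $K\ge H^4S^3Z^2$, the same computation gives $\EE R_K\le C\iota L\sqrt{H\kappa T}$.

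\section{Proof for Theorem~\ref{thm:lower}}
\begin{claim}\label{claim:gadget}
Let $\uk_s>0$. There are $M\ge1$, $\epsilon\in(0,1/(2H)]$, $\theta\in(0,1]$, interventions $a_i^\pm$ and functions $f_i^\pm\ge0$ for $i\in[M]$ with the following properties. The sum $w=\sum_i(f_i^++f_i^-)$ is at most $1$. For all $i$ and $\sigma\in\{+,-\}$,
\[
p_{s,a_i^\sigma}(w)\le\epsilon,\qquad\sigma\,p_{s,a_i^\sigma}(f_i^+-f_i^-)\ge\theta\epsilon.
\]
Finally, $\theta^2MH\epsilon\ge\uk_s/108$ and $M/(H\epsilon)\le Z^2$.
\end{claim}
\begin{proof}
If $\kappa_s>1$, choose $\epsilon_0\le1/H$ and an $\epsilon_0$-separated family of size $m$ with $H\epsilon_0m>\max\{1,\kappa_s/2\}$. Then $m\ge2$, and $m\le Z$ by Appendix~\ref{app:prop}. Scale each $f_i$ so that $p_{s,a_i}(f_i)=\epsilon_0/3$. The scaling factors are at most $1/3$, so $\sum_{j\ne i}p_{s,a_i}(f_j)\le\epsilon_0/6$. Form $M=\lfloor m/2\rfloor\ge m/3$ disjoint pairs, and take $\epsilon=\epsilon_0/2$ and $\theta=1/3$. Then $\theta^2MH\epsilon\ge H\epsilon_0m/54$ and $M/(H\epsilon)\le m/(H\epsilon_0)\le m^2$.

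If $\kappa_s=1$, choose $a^\pm$ and a set $E\subseteq\cZ$ with $p_{s,a^+}(E)-p_{s,a^-}(E)=\theta_s>0$. In particular $Z\ge2$. Let $\bar p$ be the average of these two probabilities. Take $M=1$, $\epsilon=1/(2H)$, $\theta=\theta_s/2$ and $f^\pm=\frac\epsilon2\big(1\pm(\one_E-\bar p)\big)$.
\end{proof}

\paragraph{The instances.} Assume $\uk>0$. Make the two states with the smallest $\uk_s$ absorbing. One is \emph{good}, with reward $1$, and the other is \emph{bad}, with reward $0$. Let $\cS'$ be the set of remaining states with $\uk_s>0$. Then $\kappa':=\sum_{s\in\cS'}\uk_s\ge\uk/3$. All other states are never visited. An episode starts in $s\in\cS'$ with probability
\[
\rho_s=\frac{\uk_s}{2\kappa'}+\frac1{2|\cS'|}.
\]
Fix $s\in\cS'$ and take the objects of Claim~\ref{claim:gadget}. Set
\[
K_s=\rho_sK,\qquad\zeta=\sqrt{\frac{M}{64H\epsilon K_s}},\qquad\gamma=\frac{\theta\zeta\epsilon H^2}{16}.
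\]
Since $K_s\ge K/(2S)\ge Z^2H^2/2$, we have $\zeta\le1/(2H)\le1/4$.

The state has a hidden parameter, drawn independently across states. It is $0$ with probability $1/2$, and otherwise a uniform pair $(i,\sigma)\in[M]\times\{+,-\}$. Let $b=0$ in the first case and $b=\sigma\zeta(f_i^+-f_i^-)$ in the second. Define
\[
\PP_{s,z}(s)=1-w(z),\qquad\PP_{s,z}(\mathrm{good})=\frac{w(z)}2+b(z),\qquad\PP_{s,z}(\mathrm{bad})=\frac{w(z)}2-b(z),
\]
and $R(s,z)=\frac12-\frac{\theta}{16}\zeta Hw(z)$. These are valid probabilities and rewards, and $R$ does not depend on the parameter.

\paragraph{Values.} Consider any rule $\pi$ for one episode started at $s$, possibly history dependent. Let $\mu_h(a)$ be the probability that it is still at $s$ at step $h$ and plays $a$. This does not depend on any parameter. Put
\[
x(\pi)=\sum_{h,a}\mu_h(a)\,p_{s,a}(w),\qquad y_i(\pi)=\sum_{h,a}\mu_h(a)\,\frac{H-h}{H}\,p_{s,a}(f_i^+-f_i^-).
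\]
Under parameter $(i,\sigma)$,
\[
V_1^\pi(s)=\frac H2+\zeta H\Big(\sigma y_i(\pi)-\frac\theta{16}x(\pi)\Big).
\]
Under parameter $0$, the term $\sigma y_i(\pi)$ is absent. The policy that always plays $a_i^\sigma$ remains at $s$ throughout with probability at least $1/2$. It therefore has $\sigma y_i\ge\theta\epsilon(H-1)/4\ge\theta\epsilon H/8$, and it has $x\le\epsilon H$. So $V_1^*(s)\ge H/2+\gamma$ under $(i,\sigma)$, and $V_1^*(s)\ge H/2-\gamma$ under $0$. Consequently,
\begin{equation}\label{eq:gaps}
V_1^*(s)-V_1^\pi(s)\ge\begin{cases}\gamma\,\one\{\sigma y_i(\pi)\le0\}&\text{under }(i,\sigma),\\ \gamma\big(x(\pi)/(\epsilon H)-1\big)&\text{under }0.\end{cases}
\end{equation}

\paragraph{Regret at one state.} Fix the parameters of the other states. Let $\mathbb Q_0$ and $\mathbb Q_{i,\sigma}$ be the laws of the whole interaction, including the learner's random seed. Let $G_0$ and $G_{i,\sigma}$ be the expected regrets from episodes that start at $s$. The rule $\pi_k$ for episode $k$ is determined by the seed and the earlier episodes, so it is independent of $s_{k,1}$. We show that
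\begin{equation}\label{eq:bayes}
\frac12G_0+\frac1{4M}\sum_{i,\sigma}G_{i,\sigma}\ge\frac{\gamma K_s}8.
\end{equation}
This is clear if $G_0\ge\gamma K_s$. Otherwise \eqref{eq:gaps} gives $\rho_s\sum_k\EE_0\,x(\pi_k)\le2\epsilon HK_s$.

If $w(z)>0$, the KL divergence of one transition from $(s,z)$, under $0$ relative to $(i,\sigma)$, is $-\frac w2\log(1-4b^2/w^2)\le4b^2/w$. If $w(z)=0$, it is zero. For fixed $\sigma$, these divergences sum over $i$ to at most $4\zeta^2w(z)$. By the chain rule,
\[
\frac1{2M}\sum_{i,\sigma}\mathrm{KL}(\mathbb Q_0\|\mathbb Q_{i,\sigma})\le\frac{4\zeta^2\cdot2\epsilon HK_s}{M}=\frac18.
\]
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $Y_{i,\sigma}=\frac1K\sum_k\one\{\sigma y_i(\pi_k)\le0\}\in[0,1]$. Since $Y_{i,+}+Y_{i,-}\ge1$, the average of $\EE_0Y_{i,\sigma}$ is at least $1/2$. So the average of $\EE_{i,\sigma}Y_{i,\sigma}$ is at least $1/4$. By \eqref{eq:gaps}, $G_{i,\sigma}\ge\gamma K_s\EE_{i,\sigma}Y_{i,\sigma}$, which proves \eqref{eq:bayes}.

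\paragraph{Summing over states.} By Claim~\ref{claim:gadget} and the choice of $\rho_s$,
\[
\gamma K_s=\frac H{128}\sqrt{\theta^2MH\epsilon K_s}\ge cH\uk_s\sqrt{K/\kappa'}.
\]
Average \eqref{eq:bayes} over the other parameters and sum over $s\in\cS'$. The expected regret under the prior is at least $cH\sqrt{\kappa'K}\ge c\sqrt{H\uk T}$. Some choice of the parameters attains this average. \qed

\section{Proof for Proposition~\ref{prop:compare}}\label{app:prop}
Any single intervention is separated, with $f_1=1$, and is a novel sequence. So $\kappa_s\ge1$ and $e_s\ge1$.

For an $\epsilon$-separated family, the matrix $(p_{s,a_i}(f_j))_{i,j}$ is strictly diagonally dominant, hence invertible. The vectors $p_{s,a_i}$ are then linearly independent, so $m_s(\epsilon)\le d_s\le Z$. Also $m\epsilon\le\sum_ip_{s,a_i}(f_i)\le\Lambda_s$. These give the two upper bounds on $\kappa_s$.

A novel sequence has no repetitions, so $e_s\le A$. If $p_{s,a}\le\rho\,p_{s,b}$ for all $a,b$, the sum of any $\lceil\rho\rceil$ predecessors is at least the next distribution pointwise. Thus $e_s\le\lceil\rho\rceil$.

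Finally, take a novel sequence of length $m$, and consider its $2^m$ subset sums $\sum_{i\in I}p_{s,a_i}$. For $I\ne I'$, let $i$ be the largest index in their symmetric difference, say $i\in I$. The difference of the two sums is at least $p_{s,a_i}-\sum_{j<i}p_{s,a_j}$ pointwise, so its $\ell_1$ norm exceeds $1/(2T)$. All the sums lie in the $\ell_1$ ball of radius $m$ of a $d_s$-dimensional subspace. Comparing volumes gives $2^m\le(1+4mT)^{d_s}$, and hence $m\le Cd_s\log(2d_sT)$. \qed

\end{document}
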